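# Linear convergence of the self-adaptive evolution strategy $(\mu/\rho+\lambda)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the elitist evolution strategy $(\mu/\rho+\lambda)$, with intermediate recombination and one log-normally self-adapted step size per individual, on strongly convex functions on $\mathbb R^n$ with Lipschitz gradient. No bounds are imposed on the step sizes. We prove linear convergence from every initial population, almost surely and in expected hitting time, under three conditions: $\rho<\mu$, the learning parameter $\tau$ satisfies $n\tau\ge\max\{6,3\sqrt{\ln\mu}\}$, and $\lambda$ exceeds a bound depending only on $\mu$ and $\tau$. For $\rho=1$, with such parameters and the condition number fixed, the expected time to reach a small accuracy $\varepsilon$ has exact order $n\ln(1/\varepsilon)$ in all large dimensions. For $\rho=\mu$ it is at least a power of $1/\varepsilon$, whatever $\lambda$ and $\tau$ are. The main tool is a Lyapunov function built from pairs of individuals.

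*Keywords:* Stochastic optimization; Evolution strategy; Self-adaptation; Lyapunov function; Linear convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a function with $\min f=0$. A stochastic method for minimizing $f$ is usually a recursion

$$X_{t+1}=T_t(X_t,Y_t),\qquad t=0,1,2,\dots, \tag{1.1}$$

driven by independent random variables $Y_t$. Tarłowski [17] developed a Lyapunov function approach to such recursions and applied it to the evolution strategy $(\mu/\rho+\lambda)$. That approach is topological, and it gives convergence without a rate. Yet the reason for adapting step sizes is speed. One wants *linear convergence*, which means that the error decreases geometrically in $t$. This paper determines for which $\mu$ and $\rho$ the classical self-adaptive form of the strategy [15,5] can achieve it.

The strategy keeps $\mu$ parents, each with its own step size. A child averages $\rho$ parents, multiplies the averaged step size by a random factor, and makes a Gaussian step of that size. The best $\mu$ among the parents and the $\lambda$ children survive. Step sizes are therefore controlled by selection alone. A well-known objection to this scheme is that a good point with an unsuitable step size can survive for a long time [4,15].

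The rates available in the literature concern other mechanisms. The $(1+1)$ strategy with the one-fifth success rule converges linearly on smooth strongly convex functions, and the dependence on the dimension is known [10,1,2,13]. Jägersküpper and Witt [11] treated a $(\mu+1)$ strategy with this rule on the sphere function. The rule shortens the step after failures, whereas under elitist self-adaptation a failed generation changes nothing. Lengler and Ravi [12] analyze the $(\mu+1)$ strategy in a model without step-size dynamics. For non-elitist self-adaptation with one parent, Auger [3] proved log-linear behavior on the sphere function, and Semenov and Terkel [16] used a Lyapunov function whose drift was checked numerically. The results of [18,6] concern non-elitist strategies with one common step size. To our knowledge, linear convergence has not been proved for log-normal self-adaptation with elitist selection, even on the sphere function. Some restriction on $f$ is natural, since elitist strategies with adaptive steps can remain at a local minimum [14].

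We prove linear convergence on every smooth strongly convex function when $\rho<\mu$, the learning parameter is not too small, and $\lambda$ is large enough (Theorem 1). For $\rho=1$, with the parameters and the condition number fixed, we find the exact order of the expected running time in large dimensions (Theorem 2). It equals the order known for the one-fifth rule. For $\rho=\mu$, no choice of the other parameters gives a logarithmic expected running time (Theorem 3).

The proofs rest on the following picture. Let $h$ be the ratio of the volume explored by an individual to the volume of the set of better points. An individual with large $h$ needs of the order of $h$ trials to improve, and a child has ratio above $h$ with probability of order $1/h$. The mean delay is thus infinite if one such individual can block the whole population, which happens when $\rho=\mu$. If $\rho<\mu$, two such individuals must be present together. We give each individual a weight close to $h^{2/3}$ and sum the products of the weights over all pairs. The weight of a child is integrable because $2/3<1$, and the weight of a pair dominates the delay because $4/3>1$.

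Three ingredients come from earlier work. Progress is measured by the volume of sublevel sets, as in Glasmachers [7]. Unsuitable step sizes are penalized in the potential, as in [1,2]. Small steps are shown to grow on nearly linear functions, a requirement studied for non-elitist self-adaptation by Hansen [9].

Section 2 defines the algorithm and states the results. Section 3 contains estimates for one generation. Section 4 constructs the Lyapunov function, and Section 5 deduces Theorem 1. Sections 6 and 7 treat the extreme cases $\rho=1$ and $\rho=\mu$ and prove Theorems 2 and 3. Section 7 uses only Sections 2 and 3.

## 2. Theorem 1, Theorem 2 and Theorem 3

Throughout the paper we make the following assumption.

**(A)** The function $f$ is differentiable, $f(0)=\min f=0$, and for some $\kappa\ge1$ and all $x,y$,
$$|y-x|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\kappa|y-x|^2 .$$

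Every $m$-strongly convex function with $L$-Lipschitz gradient takes this form, with $\kappa=L/m$, after a translation and an increasing affine change of its values. The algorithm is invariant under both operations. Standard consequences of (A) are

$$|x|^2\le f(x)\le\kappa|x|^2,\qquad 4f(x)\le|\nabla f(x)|^2\le4\kappa f(x). \tag{2.1}$$

Fix integers $1\le\rho\le\mu$ and $\lambda\ge1$, and a *learning parameter* $\tau>0$. A state consists of $\mu$ parents $(x_i,\sigma_i)\in(\mathbb R^n\setminus\{0\})\times(0,\infty)$. A *family* is a $\rho$-element set $I\subset\{1,\dots,\mu\}$, and we put
$$x_I=\frac1\rho\sum_{i\in I}x_i,\qquad \sigma_I=\frac1\rho\sum_{i\in I}\sigma_i .$$
A child $(\hat x,\hat\sigma)$ is given by

$$\hat\sigma=\sigma_Ie^{\tau\xi},\qquad \hat x=x_I+\hat\sigma Z, \tag{2.2}$$

where $I$ is a uniformly random family, $\xi\sim N(0,1)$, $Z\sim N(0,\mathrm{Id}_n)$, and the three are independent. In one generation $\lambda$ independent children are produced. Of all parents and children, the $\mu$ with the smallest values of $f$ form the next state. Ties are resolved by a fixed rule; those involving a child have probability zero.

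This defines a Markov chain $X_t$ of the form (1.1). The initial state $X_0$ is deterministic. Let $f_t$ and $F_t$ be the smallest and the largest value of $f$ in the population $X_t$, and let
$$N_\varepsilon=\inf\{t:\ f_t\le\varepsilon\}.$$
The number $\lambda_0(\mu,\tau)$ below is given by Lemma 2. It does not depend on $n$ or $f$.

**Theorem 1.** *Assume (A), and let*

$$\rho<\mu,\qquad n\tau\ge\max\{6,3\sqrt{\ln\mu}\},\qquad \lambda\ge\lambda_0(\mu,\tau). \tag{2.3}$$

*There is $c>0$ such that, for every initial state,*
$$\limsup_{t\to\infty}\frac{\ln F_t}{t}\le-c\quad\text{almost surely},\qquad \limsup_{\varepsilon\to0}\frac{EN_\varepsilon}{\ln(1/\varepsilon)}\le\frac1c .$$

**Theorem 2.** *Let $\rho=1$, and fix $\mu\ge2$, $\tau>0$, $\lambda\ge\lambda_0(\mu,\tau)$ and $\kappa\ge1$. There are $n_0$ and $K$, depending only on these numbers, with the following property. For every $n\ge n_0$, every $f$ satisfying (A), every initial state and $0<\varepsilon<f_0$,*
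$$K^{-1}\,n\ln\frac{f_0}{\varepsilon}\ \le\ EN_\varepsilon\ \le\ K\,n\ln\frac{f_0}{\varepsilon}+B,$$
*where $B<\infty$ does not depend on $\varepsilon$. If all initial parents equal $(x,|x|/n)$, one can take $B=K$.*

The first condition in (2.3) cannot be removed. The second is sharp up to a factor depending only on $\mu$.

**Theorem 3.** *Assume (A).*

*(a) Let $\rho=\mu$ or $n\tau\le1/(4\mu)$, and let $\lambda$ be arbitrary. There is $\gamma>0$ such that, for every initial state, $EN_\varepsilon\ge\varepsilon^{-\gamma}$ for all sufficiently small $\varepsilon$.*

*(b) Let $\rho=\mu$ and $\lambda\ge\lambda_0(\mu,\tau)$. There is $\alpha<1$ such that, for every initial state, almost surely $f_t\ge\exp(-t^\alpha)$ for all sufficiently large $t$.*

Thus, under (A), the parameters $\lambda$ and $\tau$ can be chosen so that $EN_\varepsilon=O(\ln(1/\varepsilon))$ if and only if $\rho<\mu$.

Our value of $\lambda_0$ is far above the population sizes used in practice, and it grows as $\tau\to0$. The customary choice $\tau=n^{-1/2}$ is covered by Theorem 1 for $n\ge\max\{36,9\ln\mu\}$, but the required $\lambda$ then grows with $n$. We determine neither the smallest admissible $\lambda$ nor the dependence of the rate on $n$ when $1<\rho<\mu$.

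## 3. One generation of the strategy

The letters $c,C$ denote positive constants which depend only on $n,\mu,\rho,\lambda,\tau,\kappa$ and may change from line to line. Constants denoted by $K$ are in addition independent of $n$.

Section 6 needs a crude bound on the dependence on $n$. Call a positive constant *tame* if, for fixed $\mu,\rho,\lambda,\tau,\kappa$, the absolute value of its logarithm is bounded by a polynomial in $n$. Examples are $e^{n^2}$, the volume of the unit ball, and the standard Gaussian measure of a unit ball at a bounded distance from the origin. Tameness is preserved by sums, products and powers with polynomially bounded exponents. All constants in Sections 3 and 4 are obtained in this way or from Lemma 1(d), so they are tame.

Put $s=n\tau$ and
$$v(x)=(2\pi)^{-n/2}\,\mathrm{Leb}\{y:\ f(y)\le f(x)\}.$$
The level sets of $f$ are null. Hence $v$ is a continuous, strictly increasing function of $f$, and it maps the measure $(2\pi)^{-n/2}dx$ to Lebesgue measure on $(0,\infty)$. By (2.1), $cf^{n/2}\le v\le Cf^{n/2}$.

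For a given state write $v_i=v(x_i)$, $w_i=\sigma_i^n$, and
$$F=\max_if(x_i),\qquad V=\max_iv_i,\qquad W=\sum_iv_i,\qquad \underline\sigma=\min_I\sigma_I .$$
The quantities $F,V,W$ never increase. Steps which are too long or too short are detected, respectively, by
$$H=\frac{\underline\sigma^{\,n}}{V},\qquad J=\max\Big\{1,\frac{\sqrt F}{n\underline\sigma}\Big\}^{1/\tau}.$$
They are related by

$$c\max\{1,H^{-1/s}\}\le J\le C\max\{1,H^{-1/s}\}. \tag{3.1}$$

For a child put $\hat v=v(\hat x)$ and $\hat w=\hat\sigma^n=\sigma_I^ne^{s\xi}$. The child is *successful* if $\hat v<V$. A generation with a successful child is a *jump*. Other generations leave the population unchanged. Let $q$ be the success probability of a child, and let $p=1-(1-q)^\lambda$.

A prime denotes the value of a quantity after one generation started from the given state. The symbol $E^*$ denotes expectation conditional on this generation being a jump. Let $\nu$ be the product of $N(-s,1)$ and the uniform distribution on $(0,1)$, and let
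$$q_0=E(V/\hat w)=e^{s^2/2}\,V\,E\sigma_I^{-n}.$$

**Lemma 1.**

*(a) Given $(I,\xi)$, the density of $\hat v$ is at most $1/\hat w$. On $(0,V)$ it is at least $\hat w^{-1}\exp(-2F/\hat\sigma^2)$.*

*(b) $c\min\{1,1/H\}\le p\le C\min\{1,1/H\}$.*

*(c) If $H\ge1$, then $|p/(\lambda q_0)-1|\le CH^{-1/n}$. Conditionally on a jump, and up to an error $CH^{-1/n}$ in total variation, exactly one child is successful and its pair $(\xi,\hat v/V)$ has distribution $\nu$.*

*(d) If $1/R\le H\le R$, then $P(\hat v<V/2)\ge c(R)>0$, where $c(R)$ is tame if $R$ is.*

**Proof.** (a) With respect to $(2\pi)^{-n/2}dy$, the density of $\hat x$ is $\hat w^{-1}\exp(-|y-x_I|^2/2\hat\sigma^2)$. The convex set $\{f\le F\}$ contains $x_I$ and has diameter at most $2\sqrt F$.

(b) By (a), $q\le q_0\le e^{s^2/2}/H$, which gives the upper bound. For the lower bound put $r=\sqrt{F/\kappa}$ and consider a family with $\sigma_I=\underline\sigma$. If $\underline\sigma\ge r$, apply (a) on the event $0\le\xi\le1$ to get $q\ge c/H$.

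If $\underline\sigma<r$, consider the event $\xi\le0$. The set $\{f<F\}$ contains the open ball of radius $r$ about $0$. By convexity it contains the open ball of radius $\hat\sigma$ about $(1-\hat\sigma/r)x_I$. This center is within $\sqrt\kappa\,\hat\sigma$ of $x_I$, so $q\ge c$.

(c) Weighting $N(0,1)$ by $e^{-s\xi}$ gives a multiple of $N(-s,1)$. So by (a), the distribution of $(\xi,\hat v/V)$ restricted to success is dominated by $q_0\nu$. The missing mass is
$$q_0-q\le E\Big[\frac V{\hat w}\cdot\frac{2F}{\hat\sigma^2}\Big]\le CH^{-2/n}q_0 .$$
The expected number of pairs of successful children is at most $\lambda^2q_0^2\le Cq_0/H$. Both claims follow.

(d) Take $\sigma_I=\underline\sigma$. The event $\sqrt F\le\hat\sigma\le e\sqrt F$ requires $\tau\xi$ to lie in a unit interval at distance at most $\ln(CR)$ from $0$. Its probability is at least $\exp(-K(1+\ln^2(CR)))$. On this event, (a) shows that $\hat v<V/2$ with probability at least $c$. $\square$

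Every family of the new population is either an old family or contains a child. Therefore

$$\underline\sigma'\ge\frac{\underline\sigma}{\mu}\min\{1,\min_je^{\tau\xi_j}\},\qquad J'\le\mu^{1/\tau}J\max\{1,\max_je^{-\xi_j}\}, \tag{3.2}$$

where $j$ runs over the children. The next lemma is the only place where $\lambda$ has to be large.

**Lemma 2.** *There is $\lambda_0(\mu,\tau)$ such that, for $\lambda\ge\lambda_0(\mu,\tau)$, $1\le\rho\le\mu$, $k\in\{1,2,3\}$ and every state,*

$$EJ'^k\le\tfrac14J^k+K,\qquad E^*J'^k\le\tfrac14J^k+C. \tag{3.3}$$

**Proof.** Put $M=8^\tau$ and $\ell=\sqrt{6\ln\lambda}$. For a child of the family $I$, let $\zeta$ be the component of $Z$ in the direction of $-\nabla f(x_I)$, or in a fixed direction if $x_I=0$. Then $\zeta$ is standard normal and independent of $(I,\xi)$. Let $\mathcal E$ be the event that

1. every child has $|\xi|\le\ell$, $|\zeta|\le\ell$ and $|Z|\le\sqrt n+\ell$;
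2. every family has at least $\mu$ children with $\zeta\ge1$ and $e^{\tau\xi}\ge2M\mu\ell$.

By Gaussian concentration, condition 1 fails with probability at most $5\lambda^{-2}$. For $\lambda$ large in terms of $\mu$ and $\tau$, a given child belongs to a given family and satisfies the inequalities in condition 2 with probability at least $\lambda^{-1/2}$. This is because the threshold for $\xi$ is $O(\ln\ln\lambda)$. There are at most $2^\mu$ families, so Chernoff's bound gives $P(\mathcal E^c)\le6\lambda^{-2}$ for large $\lambda$.

We claim that on $\mathcal E$,

$$\underline\sigma'\ge M\underline\sigma\qquad\text{or}\qquad\sqrt{F'}\le Kn\underline\sigma . \tag{3.4}$$

Call a family *short* if $\sigma_I\le M\mu e^{\tau\ell}\underline\sigma$. Put $b=e^{\tau\ell}(\sqrt n+\ell)$, so that $b\le b^2\le Kn$. Every child of $I$ lies within $b\sigma_I$ of $x_I$.

Suppose that some short family has $|\nabla f(x_I)|\le2\kappa b^2\sigma_I$. By (2.1), its children satisfy $|\hat x|\le2\kappa b^2\sigma_I$. There are at least $\mu$ of them, so the second alternative in (3.4) holds.

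Otherwise let $I$ be any short family, and put $d_I=\sigma_I|\nabla f(x_I)|$. By (A), its children satisfy
$$e^{\tau\xi}\zeta-\tfrac12\le\frac{f(x_I)-f(\hat x)}{d_I}\le e^{\tau\xi}\zeta .$$
Condition 2 gives $F'<f(x_I)-M\mu\ell\,d_I$. This has two consequences. First, some member of $I$ is removed, because by convexity some member has value at least $f(x_I)$. Second, a surviving child of $I$ has $e^{\tau\xi}\zeta>M\mu\ell$, and hence $\hat\sigma\ge M\mu\underline\sigma$.

Children of families which are not short also have $\hat\sigma\ge M\mu\underline\sigma$, by condition 1. So every new family either contains a child with $\hat\sigma\ge M\mu\underline\sigma$ or is an old family which is not short. In both cases its mean step size is at least $M\underline\sigma$. This proves (3.4).

By (3.4) and (3.2), $J'\le\max\{J/8,K\}$ on $\mathcal E$. By (3.2) and the Cauchy–Schwarz inequality,
$$E[J'^k;\mathcal E^c]\le\mu^{3/\tau}(1+\lambda e^{18})^{1/2}(6\lambda^{-2})^{1/2}J^k\le\tfrac18J^k$$
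for $\lambda$ large in terms of $\mu$ and $\tau$. This proves the first inequality in (3.3).

Since $EJ'^k=(1-p)J^k+pE^*J'^k$, we get $E^*J'^k\le\frac14J^k+K/p$. This proves the second inequality when $H\le1$. For $H\ge1$ put

$$\Xi=\prod_{j=1}^\lambda(1+e^{-\xi_j}),\qquad\text{so that}\qquad J'\le CJ\,\Xi . \tag{3.5}$$

Independence of the children and Lemma 1(a) give
$$E[\Xi^k;\text{jump}]\le C\,E[(1+e^{-\xi})^kV/\hat w]\le C/H\le Cp .$$
Here $J\le C$ by (3.1), so $E^*J'^k\le C$. $\square$

Let $S_0=X_0,S_1,S_2,\dots$ be the states after successive jumps. They form a Markov chain with one-step expectation $E^*$. Let $\theta_k$ be the number of generations spent in $S_k$. Given the history up to the arrival in $S_k$, it is geometric with mean $1/p(S_k)$.

We use Chow's strong law [8, Theorem 2.18] in the following form: if martingale differences $d_k$ are bounded in $L^{4/3}$, then $k^{-1}\sum_{j\le k}d_j\to0$ almost surely.

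**Lemma 3.** *Let $\Psi\ge0$ be a function of the state with $E^*\Psi'\le r\Psi+C$, where $0<r<1$. Then $E\Psi(S_k)\le r^k\Psi(S_0)+C/(1-r)$, and almost surely*
$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\Psi(S_j)^{3/4}\le\frac{C^{3/4}}{1-r^{3/4}} .$$

**Proof.** The first claim follows by induction. It shows that $y_j=\Psi(S_j)^{3/4}$ is bounded in $L^{4/3}$. By Jensen's inequality, $y_{j+1}\le r^{3/4}y_j+C^{3/4}+d_{j+1}$, where $d_{j+1}=y_{j+1}-E[y_{j+1}\mid S_j]$. Sum over $j<k$ and apply the strong law. $\square$

## 4. Lyapunov function

In this section we assume (2.3). Put $\eta=1/s\le1/6$ and $\beta=\eta/\mu$, and define
$$g_i=\Big(\frac{w_i}{v_i}\Big)^{2/3}\Big(\frac W{v_i}\Big)^{\eta},\qquad\Phi_1=\sum_ig_i,\qquad\Phi_2=\sum_{i<j}g_ig_j .$$
The second factor in $g_i$ makes the weight of a surviving parent decrease when the others improve.

Let $g_*$ be the second largest of the $g_i$, and let $w_*$ be the second largest of the $w_i$. Since $\rho<\mu$, a random family avoids a given parent with probability at least $1/\mu$. A family avoiding the parent with the largest step size has $\sigma_I^n\le w_*$. Also $g_i\ge(w_i/V)^{2/3}$, and $g_*\le\sum_{j\ne i}g_j$ for every $i$. Hence

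$$E\sigma_I^{-n}\ge\frac1{\mu w_*},\qquad H^{2/3}\le\Big(\frac{w_*}V\Big)^{2/3}\le g_*,\qquad g_*^2\le\Phi_2,\qquad g_*\Phi_1\le2\Phi_2 . \tag{4.1}$$

Give a child the weight $\hat g=\mathbf 1_{\{\hat v<V\}}(\hat w/\hat v)^{2/3}(W/\hat v)^\eta$, and put
$$G_1=\sum_j\hat g_j,\qquad G_2=\sum_{j<l}\hat g_j\hat g_l,\qquad D=(W'/W)^\eta\le1 .$$
In the next state a surviving parent has weight $Dg_i$, and a surviving child has weight $D\hat g$. Therefore

$$\Phi_1'\le D\Phi_1+G_1,\qquad\Phi_2'\le D\Phi_2+G_1\Phi_1+G_2 . \tag{4.2}$$

Selection minimizes $W'$, so $W-W'\ge V-\hat v$ for every successful child. By concavity of $y\mapsto y^\eta$, every such child satisfies

$$D\le1-\beta(1-\hat v/V). \tag{4.3}$$

**Lemma 4.**

*(a) At every state and for $k=1,2$,*
$$E^*(J'^kG_1)\le CJ^{k+1}\max\{1,H\}^{2/3},\qquad E^*(J'G_2)\le CJ^3\max\{1,H\}^{1/3}.$$

*(b) There is a constant $R\ge1$ such that, if $H\ge R$, then*
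$$E^*D\le1-\frac\beta3,\qquad E^*G_1\le\frac\beta{12}\,g_* .$$

**Proof.** Since $1/3-\eta\ge1/6$, Lemma 1(a) gives

$$E[\hat g\mid I,\xi]\le\hat w^{-1/3}W^\eta\int_0^Vu^{-2/3-\eta}\,du\le6\mu^\eta(V/\hat w)^{1/3}. \tag{4.4}$$

The same lemma gives $P(\hat v/\hat w\le u\mid I,\xi)\le u$. As $\hat g\le(W/\hat w)^\eta(\hat w/\hat v)^{2/3+\eta}$, we also obtain, using (3.1),
$$E[\hat g\mid I,\xi]\le6(W/\hat w)^\eta\le CJe^{-\xi}.$$
Thus $E[(1+e^{-\xi})^2\hat g]\le C\min\{H^{-1/3},J\}$. By (3.5) and independence of the children,
$$E(J'^kG_1)\le CJ^k\min\{H^{-1/3},J\},\qquad E(J'G_2)\le CJ\min\{H^{-1/3},J\}^2 .$$
Dividing by $p$ and using Lemma 1(b) proves (a).

By (4.3) and Lemma 1(c), $E^*D\le1-\beta(\frac12-CH^{-1/n})$ for $H\ge1$. Take $R=C^n$ with $C$ so large that, for $H\ge R$, this bound is at most $1-\beta/3$ and $p\ge\frac67\lambda q_0$.

Put $y=V\,E\sigma_I^{-n}$, so that $q_0=e^{s^2/2}y$. By (4.4) and Jensen's inequality, $E\hat g\le6\mu^\eta e^{s^2/18}y^{1/3}$. For $H\ge R$ it follows from (4.1) that
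$$E^*G_1=\frac{\lambda E\hat g}{p}\le7\mu^\eta e^{-4s^2/9}y^{-2/3}\le7\mu e^{-4s^2/9}g_* .$$
By (2.3), $84s\le e^{2s^2/9}$ and $\mu^2\le e^{2s^2/9}$. So the last expression is at most $g_*/(12s\mu)=\beta g_*/12$. $\square$

When the steps are very short, $W$ need not decrease appreciably, but then $J$ does. The next lemma combines the two effects.

**Lemma 5.** *There is a constant $\delta\in(0,1]$ such that the functions $\chi_k=1+\delta J^k$, $k=1,2$, satisfy*

$$E^*(\chi_k'D)\le(1-c)\chi_k \tag{4.5}$$

*at every state. Moreover, if $H\ge R$, then*

$$E^*(\chi_k'D)\le1-\frac\beta4,\qquad E^*(\chi_k'G_1)\le\frac\beta{10}\,g_* . \tag{4.6}$$

**Proof.** By (3.3), there is a constant $J_1$ such that $E^*J'^k\le\frac12J^k$ when $J\ge J_1$. At such states, for any $\delta\le1$,
$$E^*(\chi_k'D)\le1+\tfrac12\delta J^k\le(1-\delta/4)\chi_k .$$

If $J\le J_1$, then $H\ge c$ by (3.1). We then have $E^*D\le1-c$. This follows from Lemma 4(b) if $H\ge R$, and from Lemma 1(d) and (4.3) otherwise. Hence $E^*(\chi_k'D)\le1-c+C\delta$.

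If $H\ge R$, then $J\le C$. Lemma 4, (3.3) and (4.1) give
$$E^*(\chi_k'D)\le1-\frac\beta3+C\delta,\qquad E^*(\chi_k'G_1)\le\Big(\frac\beta{12}+C\delta\Big)g_* .$$
None of these constants depends on $\delta$. Take $\delta=\min\{1,\,c/(2C),\,\beta/(60C)\}$. $\square$

**Theorem 4.** *Assume (A) and (2.3). There are constants $A_1,A_2\ge1$ such that*
$$\Phi=\chi_1\Phi_2+A_1\chi_2\Phi_1+A_2J^3$$
*satisfies, at every state,*

$$E^*\Phi'\le(1-c)\Phi+C,\qquad 1/p\le C\Phi^{3/4}. \tag{4.7}$$

*The constants $A_1,A_2,c,C$ are tame.*

**Proof.** We show that at every state

$$\begin{aligned}E^*(\chi_1'\Phi_2')&\le(1-c)\chi_1\Phi_2+CJ^2\Phi_1+CJ^3,\\ E^*(\chi_2'\Phi_1')&\le(1-c)\chi_2\Phi_1+CJ^3 .\end{aligned} \tag{4.8}$$

For $H\le R$, this follows from (4.2), (4.5) and Lemma 4(a), because $\chi_k\le2J^k$. For $H\ge R$, we use (4.6) and (4.1) as well, and obtain
$$E^*(\chi_1'\Phi_2')\le\Big(1-\frac\beta4+\frac\beta5\Big)\Phi_2+C\Phi_2^{1/4}\le\Big(1-\frac\beta{40}\Big)\Phi_2+C,$$
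$$E^*(\chi_2'\Phi_1')\le\Big(1-\frac\beta4+\frac\beta{10}\Big)\Phi_1 .$$
This proves (4.8).

Let $c,C$ be the constants in (4.8), with $c<1\le C$. Put $A_1=2C/(c\delta)$ and $A_2=4C(1+A_1)$. Since $J^2\le\chi_2/\delta$, adding (4.8) and (3.3) with these weights gives
$$E^*\Phi'\le(1-c)\chi_1\Phi_2+(1-c/2)A_1\chi_2\Phi_1+\tfrac12A_2J^3+\text{const}.$$
This is the first inequality in (4.7). The second follows from Lemma 1(b), because $\Phi\ge\max\{1,H^{4/3}\}$ by (4.1). $\square$

## 5. Proof of Theorem 1

By Theorem 4 and Lemma 3,

$$E\,p(S_k)^{-4/3}\le C+C(1-c)^k\Phi(X_0),\qquad\limsup_{k\to\infty}\frac1k\sum_{j<k}\frac1{p(S_j)}\le C\quad\text{a.s.} \tag{5.1}$$

The variables $\theta_j-1/p(S_j)$ are therefore martingale differences bounded in $L^{4/3}$. By the strong law, the time $t_k=\sum_{j<k}\theta_j$ of the $k$-th jump satisfies $\limsup t_k/k\le C$ almost surely.

Inequality (4.5) says that $E^*(\chi_1'W'^\eta)\le(1-c)\chi_1W^\eta$. Since $F^{1/(2\tau)}\le CW^\eta$, it follows that

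$$E\,F(S_k)^{1/(2\tau)}\le B_0(1-c)^k, \tag{5.2}$$

where $B_0$ depends on $X_0$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $F(S_k)\le e^{-ck}$ for all large $k$. Together with the bound on $t_k$, this proves the first assertion.

For the second, Hölder's inequality gives
$$EN_\varepsilon\le\sum_kE\Big[\frac{\mathbf 1_{\{F(S_k)>\varepsilon\}}}{p(S_k)}\Big]\le\sum_k\big(E\,p(S_k)^{-4/3}\big)^{3/4}P\big(F(S_k)>\varepsilon\big)^{1/4}.$$
By (5.2), the last probability is at most $\min\{1,B_0\varepsilon^{-1/(2\tau)}(1-c)^k\}$. By (5.1), for $\varepsilon<1$ the sum is then at most $C\ln(1/\varepsilon)$ plus a term independent of $\varepsilon$. $\square$

## 6. Evolution strategy $(\mu+\lambda)$

Let $\rho=1$. The constant in Theorem 1 deteriorates quickly with $n$. We now use Theorem 4 only for extremely long steps, and treat all other states by estimates which are uniform in $n$.

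For an individual $(x,\sigma)$ put
$$z=\frac{n\sigma}{\sqrt{f(x)}},\qquad h=\frac{\sigma^n}{v(x)},$$
and let $\pi(x,\sigma)$ be the probability that its child has a smaller value of $f$. The corresponding quantities for a child are $\hat z,\hat h,\hat\pi$. A child is a *record* if it is better than all parents.

Let $\zeta$ be as in Lemma 2. The event $\{\zeta\ge1,\ |Z|^2\le10n\}$ has probability at least $1/20$. On this event, by (A) and (2.1),

$$f(\hat x)\le\Big(1-\frac yn\Big)f(x)\qquad\text{whenever}\qquad y:=ze^{\tau\xi}\le\frac1{10\kappa}. \tag{6.1}$$

**Lemma 6.**

*(a) If $z\ge2$, then $1/\pi\le\exp(K\ln^2z)$. If $z\ge n$, then $1/\pi\le Ke^{-2n}h$.*

*(b) At every state and for $1\le u\le n$, a child is a record with $\hat z>u$ with probability at most $e^{-u/(16\kappa)}$.*

**Proof.** (a) By (6.1), $\pi\ge\frac1{20}P(ze^{\tau\xi}\le1/(10\kappa))$, which gives the first bound. If $z\ge n$ and $-3\le\tau\xi\le-2$, then $\hat w\le e^{-2n}\sigma^n$ and $\hat\sigma^2\ge e^{-6}f(x)$. Lemma 1(a), applied to the single parent $(x,\sigma)$, gives the second bound.

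(b) Condition on the parent $x$ and on $\hat\sigma$. The event in question implies $f(\hat x)<a$, where $a=\min\{f(x),n^2\hat\sigma^2/u^2\}$. Let $\bar x$ be the point of $\{f\le a\}$ nearest to $x$. Then $f(\bar x)=a$, and $x-\bar x$ is a nonnegative multiple of $\nabla f(\bar x)$.

By (A), the set $\{f\le a\}$ lies in the ball with center $o=\bar x-\frac12\nabla f(\bar x)$ and radius $r=\frac12|\nabla f(\bar x)|\le\sqrt{\kappa a}$. Moreover $|x-o|\ge r$. Put $y=n\hat\sigma^2/(2r^2)$. Markov's inequality and a Gaussian integral give
$$\begin{aligned}P(|\hat x-o|\le r)&\le e^{n/4}\,E\exp\Big(-\frac{n|\hat x-o|^2}{4r^2}\Big)\\ &\le(1+y)^{-n/2}\exp\Big(\frac n4\cdot\frac y{1+y}\Big)\le(1+y)^{-n/4}.\end{aligned}$$
Finally $y\ge u^2/(2\kappa n)\ge u/(2\kappa n)$, and $\ln(1+u/(2\kappa n))\ge u/(4\kappa n)$. $\square$

**Proof of Theorem 2.** Take $n_0\ge2$ so large that (2.3) holds for $n\ge n_0$. It will be increased below.

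*Upper bound.* The *leader* is the best parent; among tied initial parents we fix one. The leader changes only when a record is born. Put $h_0=\exp(e^n)$, and let $N$ be the minimum of $N_\varepsilon$ and a fixed integer. We count the times $t<N$ in four classes, defined by thresholds $J_2$ and $z_0$ which will not depend on $n$.

*Class 1: $J>J_2$.* Summing the first inequality in (3.3) up to the bounded stopping time $N$ gives
$$\tfrac34E\sum_{t<N}J(X_t)\le J(X_0)+K\,EN .$$
For $J_2$ large enough, the expected size of this class is at most $J(X_0)+\frac14EN$.

*Class 2: the leader has $h>h_0$.* Since $\rho=1$, we have $H\le h$, and $g_i\ge H^{2/3}$ for every parent. The leader has weight at least $h^{2/3}$. Hence $\Phi\ge h^{2/3}\max\{1,H\}^{2/3}$, and Lemma 1(b) gives $p\Phi\ge ch^{1/3}$. By Theorem 4,
$$E\Phi'=(1-p)\Phi+pE^*\Phi'\le\Phi-cp\Phi+C$$
at every state. So the expected size of this class is at most $Ch_0^{-1/3}(\Phi(X_0)+EN)$, with $C$ tame. As $\ln h_0=e^n$, we have $Ch_0^{-1/3}\le\frac14$ for large $n$.

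*Class 3: the leader has $z>z_0$ and $h\le h_0$.* In each generation the leader is overtaken with probability at least $\pi/\mu$. It therefore stays the leader for at most $\mu/\pi$ generations on average. Charge these generations to the one in which it was born. Apart from the contribution of the initial leader, the expected size of the class is at most $\lambda\mu\Delta\,EN$, where
$$\Delta=\sup_{\text{states}}E\big[1/\hat\pi\,;\ \text{record},\ \hat z>z_0,\ \hat h\le h_0\big].$$
By Lemma 1(a), $P(\hat h>u)\le1/u$, so $E[\hat h;\hat h\le h_0]\le1+e^n$. Let $z_0\ge2$ be an integer. Treating $\hat z\le n$ and $\hat z>n$ separately, we get from Lemma 6
$$\Delta\le\sum_{j\ge z_0}\exp\Big(K\ln^2(j+1)-\frac j{16\kappa}\Big)+Ke^{-2n}(1+e^n).$$
Thus $\lambda\mu\Delta\le\frac14$ when $z_0$ and $n_0$ are large enough.

*Class 4: all other times.* Here the leader has $J_2^{-\tau}\le z\le z_0$. With probability at least $1/K$, the first child descends from the leader and satisfies (6.1) with $y\ge1/(20\kappa)$. Then $\ln f_t$ decreases by at least $1/(20\kappa n)$. This can happen at most $20\kappa n\ln(f_0/\varepsilon)+1$ times before $N_\varepsilon$. So the expected size of this class is at most $K(n\ln(f_0/\varepsilon)+1)$.

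Adding the four bounds gives
$$\tfrac14EN\le K\Big(n\ln\frac{f_0}\varepsilon+1\Big)+J(X_0)+Ch_0^{-1/3}\Phi(X_0)+\frac\mu\pi\mathbf 1_{\{z>z_0\}},$$
where the last term refers to the initial leader. Monotone convergence gives the upper bound on $EN_\varepsilon$. If all initial parents equal $(x,|x|/n)$, then $z\le1$, $J(X_0)\le\kappa^{1/(2\tau)}$, and $\Phi(X_0)$ is bounded by a tame constant. In this case $B\le K$.

*Lower bound.* This estimate is of a known type, cf. [10,13]. Let $\hat x$ be a child of $x$, and put $u=\zeta^2/|Z|^2$, so that $Eu=1/n$ and $Eu^2\le3/n^2$. Let $\varphi$ be the angle between $x$ and $Z$. Minimizing the lower bounds in (A) and (2.1) over the step length gives
$$f(\hat x)\ge(1-\kappa u)f(x),\qquad f(\hat x)\ge\kappa^{-1}f(x)\sin^2\varphi .$$
On the event $\kappa u\le\frac12$, the first bound gives $\ln(f(x)/f(\hat x))\le2\kappa u$. The complementary event has probability at most $12\kappa^2/n^2$. There we use the second bound and the Cauchy–Schwarz inequality, noting that $E\ln^2(\sin^2\varphi)$ is bounded for $n\ge2$.

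It follows that $E\ln^+(f(x)/f(\hat x))\le K/n$. So in each generation the conditional expected decrease of $\ln f_t$ is at most $\lambda K/n$. Summing over $t<N_\varepsilon$ gives $\ln(f_0/\varepsilon)\le\lambda K\,EN_\varepsilon/n$. $\square$

## 7. Evolution strategy $(\mu/\mu+\lambda)$ and small learning parameters

Given $A\ge2$, call a jump *regular* if exactly one child is successful, and this child has $|\xi|\le A$ and $U:=\hat v/V\ge1/A$. In such a jump we give the child the index of the parent it replaces. A regular jump satisfies

$$1+\frac{1-U}\mu\le\frac W{W'}\le\mu A,\qquad\min_iv_i'\ge A^{-1}\min_iv_i . \tag{7.1}$$

**Lemma 7.** *Let $\rho=\mu$ or $s\le1/(4\mu)$. There are $a\in(0,1)$, $A\ge2$ and $R_1$ with the following property. Suppose that the initial state satisfies*

*(i) $v_1\ge V/2$ and $w_1\ge R_1V$, if $\rho=\mu$;*

*(ii) $\min_iw_i\ge R_1V$, if $\rho<\mu$.*

*Then for every integer $t\ge2$, with probability at least $ct^{-a}$, the process makes at most $C\ln t$ jumps, all regular, and then stays in one state for more than $t$ generations.*

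**Proof.** We define a process $\Theta_k$ along the jumps. It is set to zero from the first irregular jump on.

In case (i), put $a=1-\vartheta$, where $\vartheta=\frac14\mu^{-n}e^{-s^2/2}$, and
$$\Theta=u^a\,v_1^{-(1-2\vartheta)}\,W^{-\vartheta}.$$
The auxiliary variable $u$ starts at $w_1$. It is multiplied by $\mu^{-n}e^{s\xi}$ when parent 1 is replaced, and is unchanged otherwise. The only family contains parent 1, so $\underline\sigma^{\,n}\ge\mu^{-n}w_1$. Regular jumps therefore preserve the inequalities $u\le w_1$ and $v_1\ge V/A$, and these imply $\Theta\le CH^a$.

In a regular jump the ratio $\Theta'/\Theta$ is at least
$$\Big(1+\frac{1-U}\mu\Big)^\vartheta\qquad\text{or}\qquad\mu^{-n}e^{as\xi}\,U^{-(1-2\vartheta)},$$
according as parent 1 stays or is replaced. Which of the two happens is determined by the current state. Under $\nu$, the first expression has mean greater than 1. The second has mean at least $\mu^{-n}e^{-s^2/2}/(2\vartheta)=2$.

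In case (ii), put $\Theta=(u/W)^a$. Now $u$ starts at $\min_iw_i$ and is multiplied by $\min\{1,e^{s\xi}\}$ at each regular jump. Then $u\le\min_iw_i$ is preserved, so $\Theta\le H^a$. The ratio $\Theta'/\Theta$ is at least the $a$-th power of $\min\{1,e^{s\xi}\}(1+(1-U)/\mu)$. Under $\nu$ this variable has mean at least
$$\big(1-s(s+0.4)\big)\Big(1+\frac1{2\mu}\Big)\ge\Big(1-\frac1{6\mu}\Big)\Big(1+\frac1{2\mu}\Big)>1 .$$
Choose $a\in(0,1)$ such that its $a$-th power still has mean greater than 1.

In both cases, choose $A$ so large that the means remain greater than 1 after restriction to $\{|\xi|\le A,\ U\ge1/A\}$. On this set the lower bounds are bounded functions of $(\xi,U)$. Also $\Theta'\le C\Theta$ by (7.1). Since $\Theta\le CH^a$, Lemma 1(c) gives $b>1$ and $R_2$ such that $E^*\Theta'\ge b\Theta$ whenever $\Theta\ge R_2$. Hence $b^{-k}(\Theta_k-R_2)^+$ is a submartingale. Choose $R_1$ so large that $\Theta_0\ge2R_2$.

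Let $y\ge2R_2$ and $k_y=\lceil\log_b(2y/R_2)\rceil$. If $\Theta_0<y$, stop the submartingale when $\Theta_k\ge y$ or $k=k_y$. This gives
$$R_2\le Cy\,P\Big(\max_{k\le k_y}\Theta_k\ge y\Big)+b^{-k_y}y .$$
The last term is at most $R_2/2$, so the probability is at least $c/y$. This also holds trivially if $\Theta_0\ge y$.

Take $y=Ct^a$ with $C$ large. By Lemma 1(b), $\Theta_k\ge y$ then implies $p(S_k)\le1/(2t)$. In that case $\theta_k>t$ with conditional probability at least $\frac12$. $\square$

**Proof of Theorem 3.** (a) Let $\underline v$ be the smallest $v_i$ in $X_0$. With positive probability the process reaches a state which, after renumbering, satisfies the hypothesis of Lemma 7 and has $\min_iv_i\ge\underline v/2$. In case (i), it suffices to have one jump whose only successful child has $\hat v\in(V/2,V)$ and a sufficiently long step. In case (ii), it suffices to have $\mu$ jumps whose only successful children have $\hat v\in(\underline v/2,\underline v)$ and sufficiently long steps.

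By Lemma 7 and (7.1),
$$P(f_t>c_0t^{-C})\ge c_0t^{-a}\qquad(t\ge2),$$
where $c_0>0$ depends on $X_0$. Hence $EN_\varepsilon\ge c_0t^{1-a}$ whenever $\varepsilon\le c_0t^{-C}$. This proves (a) with any $\gamma\in(0,(1-a)/C)$.

(b) Apply Lemma 3 to $J$, using (3.3). By (3.1), there is $H_0>0$ such that, almost surely, for all large $k$ at least half of the states $S_0,\dots,S_{k-1}$ have $H\ge H_0$.

Choose a constant $\xi_0$ such that $H\ge H_0$ and $\xi\ge\xi_0$ imply $\hat w\ge\max\{2,R_1\}V$ and $\hat\sigma^2\ge F$. At a state with $H\ge H_0$, consider the following event: the first child has $\xi\in[\xi_0,\xi_0+1]$ and $\hat v\in(V/2,V)$, and all other children have $\xi\ge\xi_0$ and fail. By Lemma 1(a) and (b), its probability is at least $c/H\ge cp$. So with probability at least $c$, the next jump leads to a state of type (i).

Fix a large $t$ and put $m=\lceil C\ln t\rceil$ with $C$ large. By Lemma 7, if $H(S_k)\ge H_0$, then with conditional probability at least $ct^{-a}$ one of $\theta_k,\dots,\theta_{k+m}$ exceeds $t$. Start a trial at the first index $k$ with $H(S_k)\ge H_0$, the next trial at the first such index after $k+m$, and so on. The first $\lceil t^a\ln^2t\rceil$ trials all fail with probability at most $\exp(-c\ln^2t)$, which is summable in $t$.

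Hence, almost surely, for all large $t$ at most $Ct^a\ln^3t$ of the states $S_k$ visited by time $t$ have $H\ge H_0$. By the choice of $H_0$, the total number of jumps by time $t$ is also at most $Ct^a\ln^3t$.

By Lemma 1(a) and the Borel–Cantelli lemma, almost surely, for all large $t$ every child born by time $t$ has $\xi\ge-\ln t$ and $\hat v\ge\hat w/t^2$. Each jump up to time $t$ then reduces $\min_iw_i$ by a factor of at most $t^s$. Consequently
$$f_t\ge\exp(-Ct^a\ln^4t)$$
for all large $t$. This proves (b) with any $\alpha\in(a,1)$. $\square$
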